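\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\| #1 \|}

\title{A Short Proof of the Regret Bounds for Linear Adversarial MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

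\begin{abstract}
Kong, Zhang, Wang and Li proved that, under an exploratory assumption, a linear MDP with adversarial losses and bandit feedback can be learned with regret $\tO(d^{7/5}H^{12/5}K^{4/5})$, and with regret $\tO(\sqrt{d^2H^5K})$ given a simulator. Here $d$ is the feature dimension, $H$ the horizon and $K$ the number of episodes. We give one short, self-contained proof of both guarantees, using a simpler learner. A quadratic weight update makes forced exploration unnecessary, and restricting the estimated transition matrices to be non-expansive makes an exploration phase unnecessary. The proof also dispenses with the exploratory assumption and improves the first bound to $\tO(\sqrt{d^3H^5K})$. All bounds hold with high probability against an adaptive adversary, and the state and action spaces may be infinite.
\end{abstract}

\section{Introduction}

Linear Markov decision processes (MDPs) are a basic model of reinforcement learning with many states: the transitions and the losses are linear in a known feature map. In the adversarial version the losses change from episode to episode, and the learner sees them only along its own trajectory.

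\citet{kong} treat this problem as a linear bandit. The arms are policies, and each arm is represented by the expected features that the policy visits. Their main result (Theorem~1 of the arXiv version) gives regret $\tO(d^{7/5}H^{12/5}K^{4/5})$ without a simulator and $\tO(\sqrt{d^2H^5K})$ with one. Most of the proof addresses two difficulties. First, the expected features are unknown and their least-squares estimates can blow up along the horizon, so the learner begins with an online experimental design procedure. Second, the analysis of exponential weights needs bounded loss estimates, so the learner mixes in a G-optimal design, and several concentration arguments depend on the resulting bounds.

In this paper we keep the reduction and change the learner so that neither difficulty arises. Our contributions are the following.
\begin{itemize}
\item We replace the factor $e^{-z}$ in the weight update by $1-z+z^2$, plus a bonus. This factor is positive, and its reciprocal is at most $1+z+z^2$, for \emph{every} real $z$. A high-probability bound then follows from two moments of the loss estimates and Markov's inequality.
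\item The expected features of a policy evolve by $d\times d$ matrices that are non-expansive in a known norm. We require the same of their estimates. Errors then add up along the horizon by the triangle inequality, however little data has been collected.
\item Together these give both bounds of \citet{kong} as two cases of a single inequality (Theorem~\ref{thm:main}), with no exploratory assumption. Table~\ref{tab} compares the result with earlier ones.
\end{itemize}

\begin{table}[tbh]
\centering\small
\caption{Regret for linear adversarial MDPs with unknown transitions and bandit feedback, up to logarithmic factors. The algorithms marked $\dagger$ run in polynomial time; the others do not.}\label{tab}
\begin{tabular}{lccccl}
\toprule
 & Simulator & Expl.\ assumption & Adversary & High prob. & Regret\\
\midrule
\citet{kong} & no & yes & adaptive & yes & $d^{7/5}H^{12/5}K^{4/5}$\\
 & yes & yes & adaptive & yes & $\sqrt{d^2H^5K}$\\
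\citet{lwz} & no & no & oblivious & no & $\sqrt{d^7H^7K}$\\
\citet{lwzhou}$^\dagger$ & no & no & oblivious & no & $\sqrt{d^{10}H^9K}$\\
\citet{kulkarni}$^\dagger$ & no & no & oblivious & yes & $\sqrt{d^6H^8K}$\\
\midrule
This paper & no & no & adaptive & yes & $\sqrt{d^3H^5K}$\\
 & yes & no & adaptive & yes & $\sqrt{d^2H^4K}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Linear MDPs.}
We work in the model of \citet{jin}. As is usual there, we use the self-normalized bound and the log-determinant potential of \citet{ayps}. \citet{zanette} constrain regression parameters jointly over all steps instead of adding pointwise bonuses, and our confidence sets are in the same spirit. The matrices that propagate expected features appear in \citet{wj}, whose exploration procedure and policy cover are used by \citet{kong}.

\paragraph{Adversarial losses in MDPs.}
\citet{neu} treat linear MDPs with known transitions. For unknown transitions and no simulator, \citet{luo}, \citet{dai} and \citet{sherman} obtain the rates $K^{14/15}$, $K^{8/9}$ and $K^{6/7}$. The closest work to ours, and the simplest earlier argument we know, is the $\sqrt K$ bound of \citet{lwz}. We take three ideas from it: estimate the features during play, constrain the estimates so that they cannot blow up, and pay for their error with a bonus. Their constraint is that the estimates come from a valid occupancy measure on a discretized state space. Recently \citet{lwzhou} and \citet{kulkarni} reached $\sqrt K$ regret in polynomial time, through an approximate separation oracle and through deliberately delayed feedback, respectively. These three $\sqrt K$ results are stated for finitely many actions and an oblivious adversary.

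\paragraph{Multiplicative weights.}
The variance bonus for high-probability linear bandits is due to \citet{bartlett}. A polynomial update factor appears in the Prod algorithm of \citet{cms}. The device of controlling both tails with only a second moment, by replacing the exponential with a quadratic, comes from the mean estimator of \citet{catoni}. We apply it to the weights themselves.

\section{Preliminaries}

An episodic MDP has state space $\cS$, action space $\cA$, horizon $H$ and unknown transition kernels $P_h$. Both spaces may be infinite. The initial state is fixed, or drawn from a known distribution. As is customary, we take for granted the measurability of value functions and of the selections made below.

In episode $k\in[K]$, an adversary who sees the whole past chooses losses $\ell_{k,h}:\cS\times\cA\to[-1,1]$ for $h\in[H]$. At the same time the learner draws a policy $\pi_k$. It runs $\pi_k$ and observes the trajectory $(s_{k,h},a_{k,h})_h$ and the losses along it. With $V_k^\pi=\EE_\pi[\sum_h\ell_{k,h}(s_h,a_h)]$, the regret against all policies is
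\[
\Reg(K)=\sum_{k=1}^K V_k^{\pi_k}-\inf_\pi\sum_{k=1}^K V_k^\pi .
\]

\begin{definition}[Linear adversarial MDP]\label{def}
There are a known map $\phi:\cS\times\cA\to\RR^d$, unknown $\RR^d$-valued measures $\mu_h$ and unknown vectors $\theta_{k,h}$ with
\[
P_h(\cdot\mid s,a)=\ip{\phi(s,a)}{\mu_h(\cdot)},\qquad \ell_{k,h}(s,a)=\ip{\phi(s,a)}{\theta_{k,h}} .
\]
Moreover $\norm{\phi(s,a)}_2\le1$, $\norm{\theta_{k,h}}_2\le\sqrt d$, and $\norm{\int f\,d\mu_h}_2\le\sqrt d$ whenever $|f|\le1$.\footnote{\citet{kong} write the last bound only for $f=1$. No generality is lost, since a change of coordinates gives all three bounds \citep[cf.][]{wei}. Restrict to the span of the features. By John's theorem, a linear map places the closed convex hull of $\{\pm\phi(s,a)\}$ between the centered Euclidean balls of radii $d^{-1/2}$ and $1$. In the new coordinates, $\sup_{s,a}|\ip{\phi(s,a)}{w}|\le1$ implies $\norm{w}_2\le\sqrt d$.}
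\end{definition}

The \emph{feature visitation} of $\pi$ at step $h$ is $\phi_{\pi,h}=\EE_\pi[\phi(s_h,a_h)]$. The learner knows $\phi_{\pi,1}$. Stacking over $h$ gives vectors $\phi_\pi,\theta_k\in\RR^{dH}$ with $V_k^\pi=\ip{\phi_\pi}{\theta_k}$. We measure errors with a known symmetric convex body and its dual norm:
\[
\cW=\Big\{w\in\RR^d:\ \norm{w}_2\le\sqrt d,\ \ \sup_{s,a}|\ip{\phi(s,a)}{w}|\le1\Big\},\qquad
\norm{x}_*=\max_{w\in\cW}\ip{x}{w}.
\]
Thus $\norm{\phi(s,a)}_*\le1$. Since $\ip{\phi(s,a)}{\int f\,d\mu_h}$ is an average of $f$, we have
\begin{equation}\label{eq:closed}
\theta_{k,h}\in\cW,\qquad\text{and}\qquad \int f\,d\mu_h\in\cW\ \text{ whenever }|f|\le1 .
\end{equation}

A \emph{simulator}, in the sense of \citet{kong}, takes a policy and returns an independent trajectory of states and actions, at no cost in regret. Our learner collects $m\ge1$ trajectories per episode, one real and $m-1$ simulated, so $m=1$ is the case without a simulator. \citet{kong} also assume that at each step some policy has a nonsingular feature covariance. We do not need this exploratory assumption.

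Throughout, $\delta\in(0,1)$ is the failure probability and $L=\log(9mKH^2/\delta)$. We write $\norm{x}_M^2=x^\top Mx$, and $M^+$ for the pseudoinverse of $M$.

\section{Algorithm}

Algorithm~\ref{alg} keeps a distribution over a finite policy set $\Pi$ (Section~\ref{sec:policy}). For each $\pi\in\Pi$ it uses an estimate $\hat\phi_k(\pi)$ of $\phi_\pi$ and an error bound $e_k(\pi)$, both computed from earlier episodes (Section~\ref{sec:feature}). The quantity $z_k(\pi)$ is the usual linear bandit estimate of $\eta V_k^\pi/H$, and the bonus $b_k(\pi)$ pays for its variance and its bias. Since $1-z+z^2>0$, every $p_k$ has full support.

\begin{algorithm}[htb]
\caption{Quadratic weights over policies}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $K$, $\delta$, $m$ and a learning rate $\eta\in(0,1/4]$. Let $p_1$ be uniform on $\Pi$.
\FOR{$k=1,\dots,K$}
\STATE Compute $\hat\phi_k(\pi)$ and $e_k(\pi)$ for all $\pi\in\Pi$, and let $\Sigma_k=\sum_\pi p_k(\pi)\hat\phi_k(\pi)\hat\phi_k(\pi)^\top$.
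\STATE Draw $\pi_k\sim p_k$, run it, and let $Y_k=\frac1H\sum_h\ell_{k,h}(s_{k,h},a_{k,h})$.
\STATE Run $\pi_k$ on the simulator $m-1$ times, and store all $m$ trajectories.
\STATE For all $\pi\in\Pi$, let
\[
z_k(\pi)=\eta\,\hat\phi_k(\pi)^\top\Sigma_k^+\hat\phi_k(\pi_k)\,Y_k,\qquad
b_k(\pi)=\eta^2+\eta^2\norm{\hat\phi_k(\pi)}_{\Sigma_k^+}^2+e_k(\pi)^2 .
\]
\STATE Set $p_{k+1}(\pi)\propto p_k(\pi)g_k(\pi)$, where $g_k(\pi)=1-z_k(\pi)+z_k(\pi)^2+3b_k(\pi)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Policy Construction}\label{sec:policy}

Let $\epsilon=1/(3KH^2)$. Take a maximal $\epsilon$-separated subset $\cN$ of $\cW$, in the norm whose unit ball is $\cW$. By maximality and a comparison of volumes,
\begin{equation}\label{eq:net}
\cW\subseteq\cN+\epsilon\cW,\qquad |\cN|\le(1+2/\epsilon)^d\le e^{dL}.
\end{equation}
For each $u\in\cN$, fix a rule $\alpha_u:\cS\to\cA$ such that $\alpha_u(s)$ minimizes $a\mapsto\ip{\phi(s,a)}{u}$ to within $\epsilon$. Let $\Pi$ consist of the deterministic policies $(\alpha_{u_1},\dots,\alpha_{u_H})$ with all $u_h\in\cN$. Then $\log|\Pi|\le dHL$.

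\begin{lemma}\label{lem:policy}
For every sequence of losses, $\min_{\pi\in\Pi}\sum_kV_k^\pi\le\inf_\pi\sum_kV_k^\pi+1$.
\end{lemma}

The proof is in Appendix~\ref{app:policy}.

\subsection{Feature Visitation Estimation}\label{sec:feature}

For $\pi\in\Pi$ and $h<H$, let $\psi_{\pi,h}(s')$ be the feature $\phi(s',a')$ of the action $a'$ that $\pi$ takes in state $s'$ at step $h+1$. Define the $d\times d$ matrix $T_{\pi,h}=\int\psi_{\pi,h}(s')\,d\mu_h(s')^\top$. Then
\begin{equation}\label{eq:T}
T_{\pi,h}\,\phi(s,a)=\EE_{s'\sim P_h(\cdot\mid s,a)}[\psi_{\pi,h}(s')],\qquad
\phi_{\pi,h+1}=T_{\pi,h}\,\phi_{\pi,h},\qquad
T_{\pi,h}^\top\cW\subseteq\cW .
\end{equation}
The first identity is Definition~\ref{def} and the second is its expectation. The inclusion is \eqref{eq:closed} with $f=\ip{\psi_{\pi,h}}{w}$, and it says that $T_{\pi,h}$ is non-expansive for $\norm{\cdot}_*$.

Let $\cD_{k,h}$ be the list of step-$h$ transitions $(s,a,s')$ stored before episode $k$. With both sums running over this list, put
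\[
\Lambda_{k,h}=I+\sum\phi(s,a)\phi(s,a)^\top,\qquad
R^\pi_{k,h}(T)=\sum\phi(s,a)\big(\psi_{\pi,h}(s')-T\phi(s,a)\big)^\top .
\]
Call a matrix $T$ \emph{plausible} for $(k,\pi,h)$ if it is non-expansive and nearly solves the normal equations:
\begin{equation}\label{eq:plausible}
T^\top\cW\subseteq\cW\qquad\text{and}\qquad
\max_{w\in\cW}\norm{R^\pi_{k,h}(T)\,w}_{\Lambda_{k,h}^{-1}}\le\beta:=4\sqrt{dL}.
\end{equation}
The confidence set for $\phi_\pi$ is
\[
\cC_k(\pi)=\big\{(x_1,\dots,x_H):\ x_1=\phi_{\pi,1},\ \ x_{h+1}=T_hx_h\text{ with $T_h$ plausible for }(k,\pi,h)\big\},
\]
or $\{0\}$ if this set is empty. Let $\hat\phi_k(\pi)$ be any point of $\cC_k(\pi)$, and let $e_k(\pi)$ be the diameter of $\cC_k(\pi)$ in the norm $\max_h\norm{x_h}_*$.

\begin{lemma}\label{lem:feature}
With probability at least $1-2\delta/3$, both of the following hold:
\begin{gather}
|V_k^\pi-\ip{\hat\phi_k(\pi)}{\theta_k}|\le He_k(\pi)\quad\text{for all }k\in[K],\ \pi\in\Pi,\label{eq:valid}\\
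\mathcal E:=\sum_{k=1}^K\sum_{\pi\in\Pi}p_k(\pi)e_k(\pi)^2=\cO\big(dHL^2(1+dH/m)\big).\label{eq:small}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:feature}. The lemma makes the errors small only on average over the policies that are played. The next section shows that this is enough.

\section{Analysis}

We first bound the regret against $\Pi$ in terms of $\mathcal E$.

\begin{lemma}\label{lem:weights}
Outside an event of probability at most $\delta/3$, if \eqref{eq:valid} holds then every $\pi\in\Pi$ satisfies
\[
\sum_{k=1}^K\big(V_k^{\pi_k}-V_k^\pi\big)\le
\frac{4H}{\eta}\log\frac{9|\Pi|}{\delta}+14\,\eta\,dH^2K+\frac{7H}{\eta}\,\mathcal E .
\]
\end{lemma}

Combining the three lemmas and choosing $\eta$ gives the main theorem.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with $\eta=\min\{1/4,\ L\sqrt{(1+dH/m)/K}\}$. With probability at least $1-\delta$,
\[
\Reg(K)=\cO\Big(dH^2L\sqrt{(1+dH/m)\,K}\Big),
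\]
where the implied constant is absolute. In particular:
\begin{itemize}
\item[(a)] Without a simulator ($m=1$), the regret is $\tO(\min\{HK,\sqrt{d^3H^5K}\})$, and hence $\tO(d^{7/5}H^{12/5}K^{4/5})$.
\item[(b)] With a simulator, the regret is $\tO(\sqrt{d^2H^5K})$ for $m=d$, and $\tO(\sqrt{d^2H^4K})$ for $m=dH$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:weights} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\paragraph{Discussions.}
Theorem~\ref{thm:main} contains both guarantees of \citet{kong} for all $d$, $H$ and $K$, with the same adversary, comparator and type of simulator. They are attained by Algorithm~\ref{alg}; we make no claim about the original algorithm. Part (a) has no additive term depending on a covariance eigenvalue. Part (b) with $m=d$ makes fewer than $dK$ simulator calls, compared with their $\tO(d^3HK^2)$.

Compared with the proof of \citet{kong}, ours needs no exploration phase, and so avoids the experimental design theorem of \citet{wj}. It also needs no G-optimal design and no bound on the size of the loss estimates. Their separate Freedman, Bernstein and Hoeffding arguments for the bandit part are replaced by Markov's inequality.

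Compared with \citet{lwz}, we do not discretize the states, so there is no misspecified MDP to analyze. Their feasibility program for occupancy measures, with its two classes of nonlinear test functions, is replaced by the condition \eqref{eq:plausible} on a $d\times d$ matrix. Their forced exploration also disappears. In exchange we use the whole known feature map to form $\cW$. Definition~\ref{def} allows this, whereas their algorithm need not know which states exist.

\section{Conclusion}

The reduction from linear adversarial MDPs to linear bandits has a short analysis once the weights are updated quadratically and the estimated transition matrices are kept non-expansive. Like the algorithm of \citet{kong}, ours enumerates exponentially many policies. We do not know whether an efficient algorithm admits an equally short analysis, or whether the factor $\sqrt{dH}$ saved by the simulator can be saved without it.

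\appendix

\section{Analysis of Algorithm~\ref{alg}}\label{app:main}

Let $\cF_k$ contain everything determined before $\pi_k$ is drawn, including $\theta_k$, and let $\cF_{K+1}$ contain the whole interaction. Write $\EE_k=\EE[\,\cdot\mid\cF_k]$. We use Markov's inequality in the following standard form.

\begin{lemma}\label{lem:markov}
Let $Z_k>0$ be $\cF_{k+1}$-measurable, with $\EE_kZ_k<\infty$. With probability at least $1-\delta'$,
\[
\sum_{k=1}^K\log Z_k\le\sum_{k=1}^K(\EE_kZ_k-1)+\log(1/\delta').
\]
\end{lemma}

\begin{proof}
The product $\prod_k(Z_k/\EE_kZ_k)$ has mean $1$, so it exceeds $1/\delta'$ with probability at most $\delta'$. Take logarithms and use $\log x\le x-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Put $f_k(\pi)=V_k^\pi/H\in[-1,1]$ and $v_k(\pi)=\eta^2\norm{\hat\phi_k(\pi)}_{\Sigma_k^+}^2$. A bar denotes the average over $\pi\sim p_k$, as in $\bar f_k=\sum_\pi p_k(\pi)f_k(\pi)$. Whether \eqref{eq:valid} holds in episode $k$ is determined by $\cF_k$. In Steps 1 and 2 we assume that it does, and drop the index $k$ where possible.

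\emph{Step 1: two moments of $z$.}
Fix $\pi$ and let $\rho=\eta\,\hat\phi(\pi)^\top\Sigma^+\hat\phi(\pi_k)$, so that $z(\pi)=\rho Y$. As $p$ has full support, $\hat\phi(\pi)$ lies in the range of $\Sigma$. Hence
\[
\EE_k[\rho^2]=v(\pi),\qquad \EE_k[\rho\,\hat\phi(\pi_k)]=\eta\,\hat\phi(\pi).
\]
Write $f(\cdot)=\ip{\hat\phi(\cdot)}{\theta}/H+\Delta(\cdot)$, where $|\Delta|\le e$ by \eqref{eq:valid}. Given $\cF_k$ and $\pi_k$, the mean of $Y$ is $f(\pi_k)$, so
\[
\EE_kz(\pi)=\EE_k[\rho f(\pi_k)]=\eta f(\pi)-\eta\Delta(\pi)+\EE_k[\rho\,\Delta(\pi_k)].
\]
By $2|xy|\le x^2+y^2$, the last two terms have total absolute value at most $\frac12(\eta^2+e(\pi)^2+v(\pi)+\overline{e^2})$. Since $b=\eta^2+v+e^2$ and $|Y|\le1$, we obtain
\begin{equation}\label{eq:moments}
|\EE_kz(\pi)-\eta f(\pi)|\le\tfrac12\big(b(\pi)+\bar b\big),\qquad \EE_k[z(\pi)^2]\le b(\pi).
\end{equation}

\emph{Step 2: three expectations.}
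We claim that, for every $\pi\in\Pi$,
\begin{equation}\label{eq:three}
\EE_k\bar g\le1-\eta\bar f+5\bar b,\qquad
\EE_k\frac1{g(\pi)}\le1+\eta f(\pi)+\frac{\bar b}2,\qquad
\EE_k\exp\big(\eta f(\pi_k)-\eta\bar f\big)\le1+\bar b .
\end{equation}
The first follows by averaging \eqref{eq:moments} over $\pi\sim p$. The third follows from $\exp(t)\le1+t+t^2$ for $|t|\le1$, because the exponent has mean zero and variance at most $\eta^2\le\bar b$. For the second, omit the argument $\pi$, and put $c=1+3b$ and $A=1+\eta f+\bar b/2\ge3/4$. For every real $z$,
\[
g\cdot(c+z+z^2)=(c+z^2)^2-z^2\ge c^2 .
\]
Therefore, by \eqref{eq:moments},
\[
\EE_k\frac1g\le\frac{\EE_k[c+z+z^2]}{c^2}\le\frac{A+\frac92b}{1+6b}\le A .
\]

\emph{Step 3: summation.}
Apply Lemma~\ref{lem:markov} with $\delta'=\delta/(9|\Pi|)$ to the $|\Pi|+2$ sequences of positive variables whose expectations appear in \eqref{eq:three}. The total failure probability is at most $\delta/3$. Suppose that none fails and that \eqref{eq:valid} holds. Adding the three inequalities for a given $\pi$, and cancelling the terms $\eta\bar f_k$, gives
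\[
\sum_k\log\frac{\bar g_k}{g_k(\pi)}+\eta\sum_k\big(f_k(\pi_k)-f_k(\pi)\big)\le7\sum_k\bar b_k+3\log\frac1{\delta'} .
\]
The update is $p_{k+1}(\pi)=p_k(\pi)g_k(\pi)/\bar g_k$, so the first sum equals $\log(p_1(\pi)/p_{K+1}(\pi))\ge-\log|\Pi|$. Also $\bar v_k=\eta^2\operatorname{rank}\Sigma_k\le\eta^2dH$, so $\sum_k\bar b_k\le2\eta^2dHK+\mathcal E$. Multiplying by $H/\eta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa=L^2(1+dH/m)$. If $K<16\kappa$, then $\Reg(K)\le2HK\le8H\sqrt{\kappa K}$. Otherwise $\eta=\sqrt{\kappa/K}$. Lemmas~\ref{lem:policy}--\ref{lem:weights} and $\log|\Pi|\le dHL$ then give, with probability at least $1-\delta$,
\[
\Reg(K)\le1+\cO\big(dH^2(\kappa/\eta+\eta K)\big)=\cO\big(dH^2\sqrt{\kappa K}\big).
\]
Parts (a) and (b) follow by substituting $m$, using $\Reg(K)\le2HK$ and
\[
\min\{HK,\sqrt{d^3H^5K}\}\le(HK)^{3/5}(d^3H^5K)^{1/5}=d^{3/5}H^{8/5}K^{4/5}\le d^{7/5}H^{12/5}K^{4/5}.\qedhere
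\]
\end{proof}

\section{Analysis of the Feature Visitation Estimators}\label{app:feature}

We first recall the self-normalized bound, with its proof.

\begin{lemma}[{\citealp[Theorem~1]{ayps}}]\label{lem:self}
Let $X_t\in\RR^d$ be predictable and $\xi_t\in\RR$ adapted to some filtration. Suppose that, given the past, $\xi_t$ has mean zero and lies in an interval of length $2$. Put $M_t=\sum_{j\le t}X_j\xi_j$ and $\Lambda_t=I+\sum_{j\le t}X_jX_j^\top$. With probability at least $1-\delta'$, for all $t$,
\[
\norm{M_t}_{\Lambda_t^{-1}}^2\le\log\det\Lambda_t+2\log(1/\delta').
\]
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $\exp(\ip{y}{M_t}-\frac12\sum_{j\le t}\ip{y}{X_j}^2)$ is a supermartingale starting at $1$ for each $y$. So is its average over $y\sim N(0,I)$, which equals $(\det\Lambda_t)^{-1/2}\exp(\frac12\norm{M_t}_{\Lambda_t^{-1}}^2)$. By the maximal inequality, the probability that this ever exceeds $1/\delta'$ is at most $\delta'$.
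\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feature}]
At most $mK$ trajectories are stored, so $\log\det\Lambda_{k,h}\le d\log(1+mK)\le dL$ for $k\le K+1$.

\emph{Step 1: the true matrices are plausible.}
Fix $h<H$, $\pi\in\Pi$ and $w\in\cN$. List the step-$h$ transitions $(s,a,s')$ in order of collection, and put
\[
X=\phi(s,a),\qquad \xi=\ip{\psi_{\pi,h}(s')-T_{\pi,h}\phi(s,a)}{w}.
\]
By \eqref{eq:T}, $\xi$ is a variable in $[-1,1]$ minus its mean given everything before $s'$ is drawn. It depends on $\pi$ only through the rule used at step $h+1$, so there are at most $H|\cN|^2$ such sequences. Apply Lemma~\ref{lem:self} to each with $\delta'=e^{-3dL}$. Except with probability $He^{-dL}\le\delta/3$, for all $k,\pi,h$ the seminorm
\[
q(w)=\norm{R^\pi_{k,h}(T_{\pi,h})\,w}_{\Lambda_{k,h}^{-1}}
\]
is at most $\sqrt{7dL}$ on $\cN$. By \eqref{eq:net}, $\max_\cW q\le\sqrt{7dL}+\epsilon\max_\cW q$. Since $\epsilon\le1/3$, this gives $\max_\cW q\le\beta$. Thus every $T_{\pi,h}$ is plausible and $\phi_\pi\in\cC_k(\pi)$. As $\theta_{k,h}\in\cW$, this proves \eqref{eq:valid}.

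\emph{Step 2: errors add along the horizon.}
Work on the event of Step 1. Let $x\in\cC_k(\pi)$ be generated by plausible matrices $T_h$. Fix $h<H$ and $w\in\cW$, and write $\Lambda=\Lambda_{k,h}$ and $y=(T_h-T_{\pi,h})^\top w\in2\cW$. Then $(\Lambda-I)y=R^\pi_{k,h}(T_{\pi,h})w-R^\pi_{k,h}(T_h)w$, so
\[
\norm{y}_\Lambda=\norm{\Lambda y}_{\Lambda^{-1}}\le2\beta+\norm{y}_2\le3\beta .
\]
Because $T_h^\top w\in\cW$, it follows that
\[
\ip{x_{h+1}-\phi_{\pi,h+1}}{w}=\ip{x_h-\phi_{\pi,h}}{T_h^\top w}+\ip{\phi_{\pi,h}}{y}
\le\norm{x_h-\phi_{\pi,h}}_*+3\beta\norm{\phi_{\pi,h}}_{\Lambda^{-1}} .
\]
Maximize over $w$ and iterate from $x_1=\phi_{\pi,1}$. This bounds the distance from $\phi_\pi$ to any point of $\cC_k(\pi)$, and gives $e_k(\pi)\le6\beta\sum_{h<H}\norm{\phi_{\pi,h}}_{\Lambda_{k,h}^{-1}}$. Also $e_k(\pi)\le2$, since $\norm{x_h}_*\le\norm{x_1}_*\le1$. Put $\sigma_{k,h}(\pi)=m\,\EE_\pi\norm{\phi(s_h,a_h)}_{\Lambda_{k,h}^{-1}}^2$. By the Cauchy--Schwarz and Jensen inequalities,
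\begin{equation}\label{eq:width}
e_k(\pi)^2\le\min\Big\{4,\ \frac{36\beta^2H}{m}\sum_{h<H}\sigma_{k,h}(\pi)\Big\}
\le\Big(4+\frac{36\beta^2H}{m}\Big)\sum_{h<H}\min\{1,\sigma_{k,h}(\pi)\}.
\end{equation}

\emph{Step 3: the determinant potential.}
This step does not use the event of Step 1. Fix $h<H$, and let $S$ be the sum of $\norm{\phi(s_h,a_h)}_{\Lambda_{k,h}^{-1}}^2$ over the $m$ trajectories of episode $k$. Since $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$,
\[
Z_k:=\frac{\det\Lambda_{k,h}}{\det\Lambda_{k+1,h}}\le\frac1{1+S}.
\]
Condition on $\cF_k$ and $\pi_k$. Then $S$ is a sum of independent variables in $[0,1]$ and has mean $\sigma=\sigma_{k,h}(\pi_k)$, so $\EE S^2\le\sigma+\sigma^2$. If $\sigma>0$, Cauchy--Schwarz gives
\[
\EE[1-Z_k]\ge\EE\frac S{1+S}\ge\frac{(\EE S)^2}{\EE[S(1+S)]}\ge\frac\sigma{2+\sigma}\ge\frac13\min\{1,\sigma\},
\]
and the resulting bound is trivial if $\sigma=0$. Average over $\pi_k\sim p_k$, and apply Lemma~\ref{lem:markov} with $\delta'=e^{-L}$ for each $h$. Except with probability $He^{-L}\le\delta/3$, every $h<H$ satisfies
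\[
\frac13\sum_k\sum_\pi p_k(\pi)\min\{1,\sigma_{k,h}(\pi)\}\le\sum_k(1-\EE_kZ_k)\le\log\det\Lambda_{K+1,h}+L\le2dL .
\]
With \eqref{eq:width} and $\beta^2=16dL$, this gives $\mathcal E\le6dHL\,(4+576\,dHL/m)$, which proves \eqref{eq:small}.
\end{proof}

\section{Analysis of the Policy Set}\label{app:policy}

The passage to the average loss follows \citet{kong}, and the use of greedy rules follows \citet{lwz}.

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
The quantity $\frac1K\sum_kV_k^\pi$ is the value of $\pi$ in the MDP with loss vectors $\theta^\circ_h=\frac1K\sum_k\theta_{k,h}\in\cW$. The optimal value functions of this MDP are given by $U_{H+1}=0$ and
\[
Q_h(s,a)=\Big\langle\phi(s,a),\ \theta^\circ_h+\int U_{h+1}\,d\mu_h\Big\rangle,\qquad U_h(s)=\inf_aQ_h(s,a).
\]
Since $|U_{h+1}|\le H-1$, \eqref{eq:closed} and convexity give $Q_h=H\ip{\phi}{w_h}$ for some $w_h\in\cW$. By \eqref{eq:net}, some $u_h\in\cN$ satisfies $|Q_h-H\ip{\phi}{u_h}|\le\epsilon H$ everywhere. Hence $Q_h(s,\alpha_{u_h}(s))\le U_h(s)+3\epsilon H$ for all $s$. By backward induction, the value of $(\alpha_{u_1},\dots,\alpha_{u_H})\in\Pi$ exceeds the optimum by at most $3\epsilon H^2=1/K$. Multiplying by $K$ proves the lemma.
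\end{proof}

\end{document}
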